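\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\title{On Sums of Independent Integer Variables\\ without Monotonicity or Aperiodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the probability that a sum $X$ of independent integer variables equals a given integer $t$, with no monotonicity or aperiodicity assumption. The Gaussian estimate then needs an arithmetic correction, and we show that one explicitly chosen modulus $q$ suffices. For summands with finite third moments, we express $\Pr[X=t]$ through the mass and the first two moments of $X$ on the class of $t$ modulo $q$, with additive error $O(\tau^2)$, where $\tau$ is the Lyapunov ratio. This is the error that Aamand, Alon, Knudsen and Thorup obtained for monotone variables. For summands that each range over an interval of length $M$, we show that the saddlepoint estimate, multiplied by $q$ times the tilted probability of the class of $t$, has \emph{relative} error $O(M^4/\sigma^2)$, provided that the tilted variance $\sigma^2$ exceeds a large constant times $M^4$. This holds however unlikely the class of $t$ is, and it has a version for finitely supported vectors in $\Z^d$. The constants are absolute, and in dimension one both error terms have the best possible order.
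\end{abstract}

\section{Introduction}

This paper gives non-asymptotic estimates for the probability that a sum of independent integer variables takes one prescribed value. Aamand, Alon, Knudsen and Thorup~\cite{AAKT} proved such estimates near the mean when the sum is \emph{monotone}, meaning that the modulus of its characteristic function decreases on $[0,\pi]$. They reached the tail when the sum is \emph{strongly monotone}, which requires all its exponential tilts to be monotone.

Some assumption is needed if the answer is to be a Gaussian density, since the sum may favour, say, the even integers. These particular assumptions are restrictive, however. If a strongly monotone variable has finite support, then a non-real zero of its generating function would force a whole arc of zeros. So all the zeros are real, and the variable is a shifted sum of Bernoulli variables. Nor can one simply assume aperiodicity instead. The uniform distribution on $\{0,2,3\}$ is aperiodic, yet in the left tail of its convolution powers the odd values are far less likely than a Gaussian estimate predicts (Example~\ref{ex:023}).

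We drop all assumptions of this kind and determine the correction that is then needed. In the first part (Section~\ref{sec:mean}) we assume only third moments and obtain the same additive error as~\cite{AAKT}. In the second part (Section~\ref{sec:tail}) we assume finite supports and obtain a small relative error, also in the tail and in any dimension. Both parts use the same rule for choosing a modulus, given in Section~\ref{sec:lattice}.

The setting is as follows. Let $X=X_1+\dots+X_k$ be a sum of independent integer variables, with mean $\mu$ and variance $\sigma^2>0$. Put
\[
 Z=\frac{X-\mu}{\sigma},\qquad
 \tau=\frac1{\sigma^3}\sum_{j=1}^k\E|X_j-\E X_j|^3,\qquad
 \varphi(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}.
\]
Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ are positive absolute constants.

\begin{theorem}\label{thm:mean}
Suppose that $\tau<\infty$. There is an integer $1\le q\le16\tau\sigma$ such that for every integer $t=\mu+x\sigma$,
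\begin{equation}\label{eq:mean}
 \Pr[X=t]=\frac{q\,\varphi(x)}{\sigma}\,
 \E\Big[\Big(1+xZ+\tfrac12(x^2-1)(Z^2-1)\Big)\one_{X\in t+q\Z}\Big]+O(\tau^2).
\end{equation}
Moreover, if each $X_j$ takes its values in an interval of length $M\le\infty$, then
\begin{equation}\label{eq:simple}
 \Pr[X=t]=q\Pr[X\in t+q\Z]\,\frac{\varphi(x)}{\sigma}
 +O\Big(\min\Big\{\tau^{4/3},\frac{M^2}{\sigma^2}\Big\}\Big).
\end{equation}
\end{theorem}

\begin{remark}
When $q=1$, equation~\eqref{eq:mean} reads $\Pr[X=t]=\varphi(x)/\sigma+O(\tau^2)$, which is the estimate of~\cite{AAKT}. In general the last two terms inside the expectation account for the different means and variances of the residue classes. The exponents $2$ and $4/3$ of $\tau$ cannot be increased (Example~\ref{ex:sharp1}).
\end{remark}

An additive estimate does not determine $\Pr[X=t]$ when the class of $t$ is very unlikely, and tilting does not repair this. Our second theorem does. Let now $X_1,\dots,X_k$ be independent and finitely supported in $\Z^d$, and let $t\in\Z^d$ lie in the interior of the convex hull of the support of their sum $X$. For $\theta\in\R^d$, let $Y=Y_1+\dots+Y_k$, where the $Y_j$ are independent and $\Pr[Y_j=y]$ is proportional to $e^{\theta\cdot y}\Pr[X_j=y]$. We take $\theta$ to be the unique minimizer of $\E e^{\theta\cdot(X-t)}$. Then $\E Y=t$, and the covariance matrix $\Sigma$ of $Y$ is positive definite. Let $\cA$ be the set of nonzero differences between two possible values of the same summand, and put
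\[
 \Delta=\max_{a_1,\dots,a_d\in\cA}|\det(a_1,\dots,a_d)|,\qquad
 \rho=\max_{a\in\cA}\sqrt{a^T\Sigma^{-1}a},\qquad \eps=\Delta\rho .
\]

\begin{theorem}\label{thm:tail}
There is an absolute constant $c_0>0$ with the following property. If $d^3\eps^2\le c_0$ in the setting above, then there is a lattice $L\subseteq\Z^d$ of index $q\le\Delta$ such that
\begin{equation}\label{eq:tail}
 \Pr[X=t]=\frac{\E e^{\theta\cdot(X-t)}}{\sqrt{\det(2\pi\Sigma)}}\cdot q\Pr[Y\in t+L]\cdot\big(1+O(d^3\eps^2)\big).
\end{equation}
\end{theorem}

\begin{remark}
For $d=1$ we have $\eps^2=M^4/\sigma_Y^2$, where $M$ is the largest range of a summand and $\sigma_Y^2$ is the variance of $Y$. Both the hypothesis and the error term are then sharp up to constants (Example~\ref{ex:sharp2}). We do not claim that the factor $d^3$ is optimal. The lattice depends on $t$ through the tilt. The factor $q\Pr[Y\in t+L]$ is a convolution on a group of order $q$, and it can be arbitrarily small. In particular, under the hypothesis of the theorem, $t$ is a possible value of $X$ if and only if it is one modulo $L$.
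\end{remark}

Classical local limit theorems for non-identical summands exclude arithmetic obstructions by hypothesis; see Prokhorov~\cite{Prokhorov}, Petrov~\cite[Chapter VII]{Petrov} and the survey~\cite{SW}. The closest earlier work is by Dolgopyat and Hafouta~\cite{DH}. For uniformly bounded summands with variance tending to infinity, they expand $\Pr[X=t]$ to every order, with trigonometric polynomials as coefficients. Their expansions go to higher order than Theorem~\ref{thm:mean}, but the errors are additive and the constants depend on the bound on the summands. Dolgopyat~\cite{Dolgopyat} proved a qualitative local limit theorem for independent vectors that allows for an obstructing subgroup. Daskalakis et al.~\cite{DDOST} showed that a sum of bounded variables with large variance is close in total variation to a scaled discrete Gaussian plus an independent residue, and Diakonikolas, Kane and Stewart~\cite{DKS} showed that its Fourier transform is approximately sparse. Total variation does not control the relative error at individual points.

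The first factor in~\eqref{eq:tail} is the saddlepoint estimate~\cite{Daniels,BlackwellHodges}. Barvinok and Hartigan~\cite{BH} used it to count integer points in polyhedra, under conditions that include a quantitative form of aperiodicity. Theorem~\ref{thm:tail} replaces such a condition by a computation in a finite group, much as Gomory's group relaxation~\cite{Gomory} does for optimization. Its main tool, Lemma~\ref{lem:stable}, extends a consequence of a theorem of Lee, Pyne and Vadhan~\cite{LPV} on branching programs.

\section{The Period Lattice}\label{sec:lattice}

In this section we choose the modulus, and we bound the set of frequencies that it fails to account for. We write $\ee(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\Z$. Recall that
\begin{equation}\label{eq:cos}
 8\|x\|^2\le1-\cos2\pi x\le2\pi^2\|x\|^2 .
\end{equation}
The first lemma is a form of the sumset argument of Hal\'asz~\cite{Halasz}.

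\begin{lemma}\label{lem:halasz}
Let $\Gamma$ be a finite abelian group, and let $\chi_i:\Gamma\to\R/\Z$ be homomorphisms with summable weights $w_i\ge0$. Put $H(\gamma)=\sum_iw_i\|\chi_i(\gamma)\|^2$ and $U=\{\gamma:H(\gamma)\le h\}$, where $h\ge0$. Let $\ell$ be the order of the subgroup generated by $U$, and let $N$ be the total weight of the $\chi_i$ that do not vanish identically on $U$. Then $|U|\sqrt N\le14\,\ell\sqrt h$.
\end{lemma}

\begin{proof}
If $\chi_i$ does not vanish on $U$, then $\cos2\pi\chi_i$ has mean zero on the subgroup generated by $U$. By~\eqref{eq:cos}, this subgroup contains a $\gamma$ with $H(\gamma)\ge N/(2\pi^2)$. Write $\gamma=u_1+\dots+u_n$ with $u_i\in U$ and $n$ minimal. Since $U=-U$, minimality implies that the sets $u_1+\dots+u_{3i}+U$ for $0\le i\le n/3$ are disjoint. Hence $n\le3\ell/|U|$. As $\sqrt H$ is subadditive, $\sqrt{N/(2\pi^2)}\le n\sqrt h\le3\ell\sqrt h/|U|$.
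\end{proof}

Consider independent vectors $X_j$ in $\Z^d$ whose sum has a positive definite covariance matrix $\Sigma$. Let $D_j$ be the difference of two independent copies of $X_j$, and for $a\ne0$ put
\[
 \lambda(a)=\sum_j\Pr[D_j=a],\qquad\text{so that}\qquad\sum_a\lambda(a)aa^T=2\Sigma .
\]
Suppose that we are given a finite set $\cA\subseteq\Z^d\setminus\{0\}$ and numbers $\Delta,\rho>0$ such that
\begin{equation}\label{eq:data}
 \sum_{a\in\cA}\lambda(a)aa^T\succeq\tfrac32\Sigma,\qquad
 |\det(a_1,\dots,a_d)|\le\Delta,\qquad a^T\Sigma^{-1}a\le\rho^2
\end{equation}
for all $a,a_1,\dots,a_d\in\cA$. Put $\eps=\Delta\rho$. Among the lattices $L\subseteq\Z^d$ whose index $q$ satisfies
\begin{equation}\label{eq:rule}
 q\le\Delta\qquad\text{and}\qquad N(L):=\sum_{a\in\cA\setminus L}\lambda(a)\le\frac{q^2}{2\eps^2},
\end{equation}
choose one of largest index, and call it the \emph{period lattice}. There is one, because $\Z^d$ satisfies~\eqref{eq:rule}.

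Let $L^*$ be the dual lattice and $\T=\R^d/L^*$, a torus of volume $1/q$. Write $|\xi|_\Sigma^2=\xi^T\Sigma\xi$, so that $|a\cdot\xi|\le\rho|\xi|_\Sigma$ for $a\in\cA$. We define
\[
 H(\xi)=\sum_{a\in\cA\cap L}\lambda(a)\|a\cdot\xi\|^2\quad(\xi\in\T),\qquad
 \cB=\Big\{\xi\in\R^d:|\xi|_\Sigma<\frac1{2\rho}\Big\}.
\]

\begin{lemma}\label{lem:lattice}
The ellipsoid $\cB$ embeds in $\T$, and the following hold.
\begin{enumerate}
\item[(a)] $H(\xi)\ge|\xi|_\Sigma^2$ for $\xi\in\cB$.
\item[(b)] $H(\xi)\ge q^2/(576\,d\eps^2)$ for $\xi\in\T\setminus\cB$.
\item[(c)] For all $h>0$,
$\displaystyle\ \vol\{\xi\in\T\setminus\cB:H(\xi)\le h\}\le\frac{96\,\eps\sqrt{dh}}{q}\cdot\frac{(36h)^{d/2}}{\sqrt{\det\Sigma}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\sum_{a\in\cA\cap L}\lambda(a)aa^T$. We have $aa^T\preceq\rho^2\Sigma$ for $a\in\cA$, and $N(L)\rho^2\le1/2$, so $S\succeq\Sigma$. In particular $\cA\cap L$ spans $\R^d$. Every nonzero $\gamma\in L^*$ therefore satisfies $1\le|a\cdot\gamma|\le\rho|\gamma|_\Sigma$ for some $a\in\cA\cap L$, and so $\cB$ embeds in $\T$. We always have $H(\xi)\le\xi^TS\xi$, with equality on $\cB$. This gives (a).

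Next let $K\subseteq L$ be any lattice of index at most $\Delta$ in $\Z^d$, and let $\Gamma=K^*/L^*\subseteq\T$. We claim that
\begin{equation}\label{eq:count}
 |\{\gamma\in\Gamma:H(\gamma)\le h\}|\le\max\{1,\,24\eps\sqrt h/q\}.
\end{equation}
If this set is not $\{0\}$, it generates a subgroup of order $\ell\ge2$. That subgroup is $(L')^*/L^*$ for a lattice $K\subseteq L'\subseteq L$ of index $q\ell\le\Delta$ in $\Z^d$. By the maximality of $q$,
\[
 N(L')-N(L)\ge\frac{q^2(\ell^2-1)}{2\eps^2}\ge\frac{3q^2\ell^2}{8\eps^2}.
\]
The left side is the total weight of those $a\in\cA\cap L$ that do not vanish on the subgroup. So~\eqref{eq:count} follows from Lemma~\ref{lem:halasz}.

We now choose $K$ at random by volume sampling, as is done for least squares in~\cite{DW}. Pick $(a_1,\dots,a_d)\in(\cA\cap L)^d$ with probability $\det(a_1,\dots,a_d)^2\prod_i\lambda(a_i)/(d!\det S)$. These numbers sum to one by the Cauchy--Binet formula. Let $K$ be the lattice generated by the $a_i$. Its index is at most $\Delta$. Given $\xi$, choose $r(a)\equiv a\cdot\xi\pmod1$ with $|r(a)|=\|a\cdot\xi\|$, and let $\beta\in\R^d$ solve the equations $a_i\cdot\beta=r(a_i)$. Then
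\begin{equation}\label{eq:round}
 \xi-\beta\in\Gamma\qquad\text{and}\qquad\E[\beta^TS\beta]\le dH(\xi).
\end{equation}
To see the inequality, note that the matrix with rows $\sqrt{\lambda(a)}\,(S^{-1/2}a)^T$, for $a\in\cA\cap L$, has orthonormal columns. Replace its $i$th column by $(\sqrt{\lambda(a)}\,r(a))_a$. By Cramer's rule and Cauchy--Binet, $\E[(S^{1/2}\beta)_i^2]$ is at most the Gram determinant of the columns of the new matrix. This is at most $H(\xi)$ by Hadamard's inequality.

For (b), suppose that $H(\xi)=h<q^2/(576\,d\eps^2)$, and fix an outcome with $\beta^TS\beta\le dh$. Then $H(\xi-\beta)\le(\sqrt h+\sqrt{dh})^2\le4dh$. Since $24\eps\sqrt{4dh}/q<2$, the bound~\eqref{eq:count} forces $\xi=\beta$ in $\T$. Also $|\beta|_\Sigma\le\sqrt{dh}<q/(24\eps)\le1/(24\rho)$, so $\xi\in\cB$.

For (c), we may assume by (b) that $24\eps\sqrt{dh}/q\ge1$. Let $\Omega=\{\xi\in\T:H(\xi)\le h\}$. Two points of $\Omega$ have a difference with $H\le4h$, so by~\eqref{eq:count} each coset of $\Gamma$ contains at most $48\eps\sqrt{dh}/q$ points of $\Omega$. Let $\mathcal C=\{\beta:\beta^TS\beta\le2dh\}$. By~\eqref{eq:round} and Markov's inequality, each point of $\Omega$ lies in $\Gamma+\mathcal C$ with probability at least $1/2$. Hence
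\[
 \vol\Omega\le2\E\int_{\mathcal C}|\Omega\cap(\beta+\Gamma)|\,d\beta\le\frac{96\,\eps\sqrt{dh}}q\vol\mathcal C .
\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $\vol\mathcal C\le(36h)^{d/2}/\sqrt{\det\Sigma}$.
\end{proof}

\section{Point Probabilities Near the Mean}\label{sec:mean}

Here we prove Theorem~\ref{thm:mean}. Put $m=16\tau\sigma$. Since $\sum_a\lambda(a)|a|^3\le8\tau\sigma^3$, we have $\sum_{|a|>m}\lambda(a)a^2\le\sigma^2/2$. So~\eqref{eq:data} holds with $\cA=\{a\in\Z:0<|a|\le m\}$, $\Delta=m$ and $\rho=m/\sigma$. We let $q\Z$ be the period lattice. Thus $q$ is the largest integer in $[1,m]$ with
\[
 \sum_{|a|\le m,\ q\nmid a}\lambda(a)\le\frac{q^2\sigma^2}{2m^4}.
\]

The characteristic function of $X$ may be large near any point of $\Gamma=q^{-1}\Z/\Z$. The error made near $\gamma\in\Gamma$ will be proportional to
\[
 \omega_\gamma=\big(1+\sqrt{N_0(\gamma)}\big)e^{-H_0(\gamma)/4},\quad\text{where}\quad
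 H_0(\xi)=\sum_{a\ne0}\lambda(a)\|a\xi\|^2,\quad N_0(\gamma)=\sum_{a:\,a\gamma\notin\Z}\lambda(a).
\]
A single $\omega_\gamma$ can be large, but their average is bounded.

\begin{lemma}\label{lem:omega}
$\sum_{\gamma\in\Gamma}\omega_\gamma=O(q)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:halasz} to $U=\{\gamma\in\Gamma:H_0(\gamma)\le h\}$. We have $\ell\le q$, and $N_0(\gamma)\le N$ for $\gamma\in U$. Hence $\sum_{\gamma\in U}\sqrt{N_0(\gamma)}\le14q\sqrt h$. Now integrate against $\frac14e^{-h/4}\,dh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Both main terms are $O(q/\sigma)=O(\tau)$, and $\tau\le M/\sigma$. So the theorem is trivial if $\tau>1/16$, and we assume that $\tau\le1/16$.

Let $f_j(\xi)=\E\ee(\xi X_j)$. By~\eqref{eq:cos}, $|f_j(\xi)|^2=\E\cos2\pi\xi D_j\le\exp(-8\E\|\xi D_j\|^2)$. Since $\|\cdot\|\le1/2$, it follows that
\begin{equation}\label{eq:product}
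 \prod_{j\notin J}|f_j(\xi)|\le e^{3-4H_0(\xi)}\qquad\text{whenever }|J|\le3 .
\end{equation}
We start from $\Pr[X=t]=\int_0^1\ee(-t\xi)\prod_jf_j(\xi)\,d\xi$. The circle $\R/\Z$ covers $\T$ exactly $q$ times, and $H_0\ge H$. By Lemma~\ref{lem:lattice}(c), the points at distance at least $1/(2m)$ from $\Gamma$ contribute
\[
 O\Big(q\int_{\T\setminus\cB}e^{-4H(\xi)}\,d\xi\Big)
 =O\Big(\frac\eps\sigma\int_0^\infty he^{-4h}\,dh\Big)=O\Big(\frac{m^2}{\sigma^2}\Big)=O(\tau^2).
\]

The remaining points have the form $\xi=\gamma+\beta$ with $\gamma\in\Gamma$ and $|\beta|<1/(2m)$. For these, Lemma~\ref{lem:lattice}(a) gives $H_0(\xi)\ge H(\beta)\ge\sigma^2\beta^2$. Hence $H_0(\gamma)\le2H_0(\xi)+4\sigma^2\beta^2\le6H_0(\xi)$. With $u=2\pi\sigma\beta$ we obtain
\begin{equation}\label{eq:split}
 4H_0(\xi)\ge\frac{H_0(\gamma)}2+\frac{u^2}{40}\qquad\text{for }|u|<\frac\pi{16\tau}.
\end{equation}
Note that $\tau^{-1/3}<\pi/(16\tau)$. By~\eqref{eq:product} and~\eqref{eq:split}, the points with $|u|>\tau^{-1/3}$ contribute $O(q\tau/\sigma)=O(\tau^2)$. So
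\begin{equation}\label{eq:arcs}
 \Pr[X=t]=\frac1{2\pi\sigma}\sum_{\gamma\in\Gamma}\ee(-\gamma t)\int_{|u|\le\tau^{-1/3}}R_\gamma(u)\,e^{-u^2/2-iux}\,du+O(\tau^2),
\end{equation}
where $R_\gamma(u)=\E[\ee(\gamma X)e^{iuZ+u^2/2}]$. We claim that
\begin{equation}\label{eq:deriv}
 |R_\gamma^{(n)}(u)|=O\big(\tau^{n/3}\omega_\gamma\,e^{19u^2/40}\big)\qquad\text{for }n=1,2,3\text{ and }|u|\le\tau^{-1/3}.
\end{equation}

To prove this, put $Z_j=(X_j-\E X_j)/\sigma$, $v_j=\E Z_j^2$ and $\tau_j=\E|Z_j|^3$. Then $R_\gamma=\prod_jr_j$, where
\[
 r_j(u)=\E[\ee(\gamma X_j)g_j(u)],\qquad g_j(u)=\exp(iuZ_j+v_ju^2/2).
\]
Let $W_j=|Z_j|+\sqrt{v_j}$. As $v_j\le\tau_j^{2/3}$, we have $\E W_j^3\le8\tau_j$ and $v_ju^2\le1$. Direct differentiation gives $|g_j^{(n)}(u)|=O(W_j^n)$ for $n\le3$. Moreover $\E g_j'(0)=\E g_j''(0)=0$, so $|\E g_j^{(n)}(u)|=O(\tau_j|u|^{3-n})$ for $n=1,2,3$. With $\zeta_j=|\ee(\gamma X_j)-f_j(\gamma)|\le2$ we get
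\begin{equation}\label{eq:sn}
 s_n:=\sum_j|r_j^{(n)}(u)|\le\sum_j|\E g_j^{(n)}(u)|+\sum_j\E\big[\zeta_j|g_j^{(n)}(u)|\big]
 =O\Big(\tau^{n/3}+\sum_j\E[\zeta_jW_j^n]\Big).
\end{equation}
By H\"older's inequality, the last sum is at most
\[
 (8\tau)^{1/3}\Big(\sum_j\E\zeta_j^{3/2}\Big)^{2/3},\qquad
 (8\tau)^{2/3}\Big(\sum_j\E\zeta_j^{3}\Big)^{1/3},\qquad 16\tau
\]
for $n=1,2,3$ respectively. Thus $s_n=O((\tau\Theta)^{n/3})$, where $\Theta=1+(\sum_j\E\zeta_j^{3/2})^2$. Now $\E\zeta_j^2=1-|f_j(\gamma)|^2$ and $\E\zeta_j\le\E|\ee(\gamma D_j)-1|\le2\pi\E\|\gamma D_j\|$. So~\eqref{eq:cos} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:zeta}
 \sum_j\E\zeta_j^2\le2\pi^2H_0(\gamma),\qquad\sum_j\E\zeta_j\le2\pi\sqrt{N_0(\gamma)H_0(\gamma)}.
\end{equation}
As $\Theta-1$ is at most the product of these two sums, $\Theta e^{-H_0(\gamma)/2}=O(\omega_\gamma)$. Finally, the product rule gives
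\begin{equation}\label{eq:leibniz}
 |R_\gamma'|\le s_1\Pi,\qquad|R_\gamma''|\le(s_2+s_1^2)\Pi,\qquad|R_\gamma'''|\le(s_3+3s_1s_2+s_1^3)\Pi,
\end{equation}
where $\Pi=\max_{|J|\le3}\prod_{j\notin J}|r_j(u)|$. By~\eqref{eq:product} and~\eqref{eq:split}, $\Pi=O(e^{-H_0(\gamma)/2+19u^2/40})$. This proves~\eqref{eq:deriv}.

We now replace $R_\gamma$ in~\eqref{eq:arcs} by its Taylor polynomial of degree two, which is
\[
 \E\Big[\ee(\gamma X)\Big(1+iuZ+\tfrac12(iu)^2(Z^2-1)\Big)\Big].
\]
By~\eqref{eq:deriv}, the integrand changes by $O(\tau\omega_\gamma|u|^3e^{-u^2/40})$. By Lemma~\ref{lem:omega}, the total error is $O(q\tau/\sigma)=O(\tau^2)$. The polynomial is $O(1+u^2)$, so extending the integrals to $\R$ costs another $O(q\tau/\sigma)$. For $n=0,1,2$, the integral $\frac1{2\pi}\int(iu)^ne^{-u^2/2-iux}\,du$ equals $\varphi(x)$, $x\varphi(x)$ and $(x^2-1)\varphi(x)$ respectively. Since $\sum_\gamma\ee(\gamma(X-t))=q\one_{X\in t+q\Z}$, we arrive at~\eqref{eq:mean}.

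The main terms of~\eqref{eq:mean} and~\eqref{eq:simple} differ by
\begin{equation}\label{eq:diff}
 O\Big(\frac1\sigma\sum_{\gamma\in\Gamma}\big(|R_\gamma'(0)|+|R_\gamma''(0)|\big)\Big).
\end{equation}
By~\eqref{eq:deriv} and Lemma~\ref{lem:omega} this is $O(q\tau^{1/3}/\sigma)=O(\tau^{4/3})$. For the other bound we may assume that $\kappa=M/\sigma\le1$. We have $|Z_j|\le\kappa$, so at $u=0$ the first inequality in~\eqref{eq:sn} gives
\[
 s_1,s_2\le\kappa\sum_j\E\zeta_j\qquad\text{and}\qquad s_1\le\Big(\sum_j\E\zeta_j^2\Big)^{1/2}.
\]
By~\eqref{eq:zeta} and~\eqref{eq:leibniz}, $|R_\gamma'(0)|+|R_\gamma''(0)|=O(\kappa\omega_\gamma)$. Hence~\eqref{eq:diff} is $O(\kappa\tau)$. As $\tau\le\kappa$, this proves~\eqref{eq:simple}.
\end{proof}

\begin{example}
Let $X=\sum_ja_jb_j$, where the $b_j$ are independent fair bits and $a_1,\dots,a_k$ are arbitrary integers in $[M/2,M]$. Then $\sigma^2\ge kM^2/16$, so
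\[
 \Pr[X=t]=q\Pr[X\in t+q\Z]\,\frac{\varphi(x)}\sigma+O\Big(\frac1k\Big),
\]
no matter how large $M$ is compared with $k$. This gives the asymptotic size of every atom that is much larger than $1/k$.
\end{example}

\begin{example}\label{ex:sharp1}
In both of the following cases $\tau$ has order $n^{-1/2}$ and $\tau\sigma$ is bounded, so every modulus allowed in Theorem~\ref{thm:mean} is bounded.

If $X\sim\Bin(n,1/3)$, the main term of~\eqref{eq:mean} is $\varphi(x)/\sigma+O(e^{-cn})$. The first Edgeworth correction has order $1/n$, so the error $\tau^2$ is attained.

Next let $X=2B+ab$, where $B\sim\Bin(n,1/2)$, $b$ is an independent fair bit, and $a=n^{1/3}+O(1)$ is odd. Since $\E(-1)^X=0$, we have $q\Pr[X\in t+q\Z]=1+O(e^{-cn})$. So the main term of~\eqref{eq:simple} changes by $O(1/n)$ from $t$ to $t+1$. But for even $t=n+\sqrt n+O(1)$, the true probabilities are $\frac12\Pr[B=t/2]$ and $\frac12\Pr[B=(t+1-a)/2]$. Their difference has order $a/n$, which is the order of $\tau^{4/3}$.
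\end{example}

\section{Point Probabilities in the Tail}\label{sec:tail}

As in~\cite{AAKT}, one can apply Theorem~\ref{thm:mean} to a tilted variable. But the contributions of the frequencies $\gamma$ in~\eqref{eq:arcs} may cancel almost completely, and then the error term dominates. To obtain a relative error we condition on the class of $t$ from the start. This event may have tiny probability, and conditioning on it destroys independence. The following lemma handles both difficulties. Its bound depends neither on the number of steps nor on their distributions.

\begin{lemma}\label{lem:stable}
Let $p_1,\dots,p_k$ be probability distributions on an abelian group $G$ of order $q$. Let $\tilde p_j:G\to\C$ satisfy $\sum_y\tilde p_j(y)=1$ and $|\tilde p_j-p_j|\le\delta p_j$ pointwise, where $\delta(q-1)<1$. Then, pointwise on $G$,
\[
 |\tilde p_1*\dots*\tilde p_k-p_1*\dots*p_k|\le\frac{\delta(q-1)}{1-\delta(q-1)}\;p_1*\dots*p_k .
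\]
\end{lemma}

When each $p_j$ is uniform on two points, this follows from the theorem of Lee, Pyne and Vadhan~\cite{LPV} that the level-$n$ Fourier coefficients of a read-once regular branching program of width $q$ have absolute sum at most $(q-1)^n$ times its acceptance probability. We need arbitrary distributions. The proof below is a potential argument in the spirit of~\cite{BRRY,LPV}.

\begin{proof}
Write $\eta_j=\tilde p_j-p_j$. For $Q:G\to[0,\infty)$ define the function $V(Q)$ by
\[
 V(Q)(x)=\sum_{y\in G}\min\{Q(x),Q(y)\}.
\]
We first show that, pointwise,
\begin{equation}\label{eq:step}
 |Q*\eta_j|\le\delta\,\big(V(Q*p_j)-V(Q)*p_j\big).
\end{equation}
Fix $x$. Let $A$ have distribution $p_j$, and put $U_b=Q(x+b-A)$ for $b\in G$. Let $I=\{b:\E U_b>\E U_0\}$, so that $0\notin I$. At $x$, the bracket in~\eqref{eq:step} equals
\begin{equation}\label{eq:gain}
 \sum_b\big(\min\{\E U_0,\E U_b\}-\E\min\{U_0,U_b\}\big)
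 =\E\Big[\sum_{b\in I}(U_0-U_b)_++\sum_{b\notin I}(U_b-U_0)_+\Big].
\end{equation}
Let $v$ be the $(|I|+1)$st largest value of $Q$, counted with multiplicity. For every outcome of $A$, the numbers $U_b$ are a rearrangement of the values of $Q$. At least $|I|+1$ of them are at least $v$. So if $U_0<v$, some $b\notin I$ contributes at least $v-U_0$. Likewise, at least $q-|I|$ of them are at most $v$. If $U_0>v$, none of these has index $0$, so one has its index in $I$ and contributes at least $U_0-v$. Therefore~\eqref{eq:gain} is at least $\E|U_0-v|$. On the other hand, $\eta_j$ sums to zero, so
\[
 |Q*\eta_j(x)|=\Big|\sum_a\eta_j(a)\big(Q(x-a)-v\big)\Big|\le\delta\E|U_0-v|.
\]
This proves~\eqref{eq:step}.

Let $P_{i,j}=p_{i+1}*\dots*p_j$, where $P_{i,i}$ is the unit mass at $0$, and define $\tilde P_{i,j}$ similarly. Apply~\eqref{eq:step} to $Q=P_{i,j-1}$, convolve with $P_{j,k}$ and sum over $j$. The right side telescopes. As $V(P_{i,i})=P_{i,i}$ and $V(Q)\le qQ$, we get
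\begin{equation}\label{eq:telescope}
 \sum_{j=i+1}^k|P_{i,j-1}*\eta_j|*P_{j,k}\le\delta\big(V(P_{i,k})-P_{i,k}\big)\le\delta(q-1)P_{i,k}.
\end{equation}
Let $\alpha=1/(1-\delta(q-1))$. We show by downward induction on $i$ that $|\tilde P_{i,k}-P_{i,k}|\le(\alpha-1)P_{i,k}$. This is trivial for $i=k$. For $i<k$,
\[
 \tilde P_{i,k}-P_{i,k}=\sum_{j=i+1}^kP_{i,j-1}*\eta_j*\tilde P_{j,k},
\]
and $|\tilde P_{j,k}|\le\alpha P_{j,k}$ by the induction hypothesis. By~\eqref{eq:telescope}, the sum has modulus at most $\alpha\delta(q-1)P_{i,k}=(\alpha-1)P_{i,k}$. The case $i=0$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We apply Section~\ref{sec:lattice} to the tilted vectors $Y_j$, with $\cA$, $\Delta$ and $\rho$ as in the introduction. Let $L$ be the period lattice, and let $\cE$ be the event $Y\in t+L$. By the definition of the tilt, $\Pr[X=t]=\E[e^{\theta\cdot(X-t)}]\Pr[Y=t]$. If $\Pr[\cE]=0$, both sides of~\eqref{eq:tail} vanish. Otherwise put
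\[
 \phi(\xi)=\E[\ee(\xi\cdot(Y-t))\mid\cE]\qquad(\xi\in\T).
\]
Fourier inversion on $L$ gives $\Pr[Y=t]=q\Pr[\cE]\int_\T\phi$. So we must show that
\begin{equation}\label{eq:goal}
 \sqrt{\det(2\pi\Sigma)}\int_\T\phi(\xi)\,d\xi=1+O(d^3\eps^2).
\end{equation}

Let $Y_j'$ be independent copies of the $Y_j$, and put $D_j=Y_j-Y_j'$. We use Lemma~\ref{lem:stable} in the following form. If each $w_j$ is a complex function of $(Y_j,Y_j')$ with $|w_j/\E w_j-1|\le1/(3q)$, then
\begin{equation}\label{eq:decouple}
 \Big|\E\Big[\prod_jw_j\;\Big|\;\cE\Big]\Big|\le\frac32\prod_j|\E w_j| .
\end{equation}
Indeed, take $G=\Z^d/L$, let $p_j$ be the law of $Y_j$ modulo $L$, let $\tilde p_j(y)=\E[w_j\one_{Y_j\in y}]/\E w_j$ for each coset $y$, and evaluate the convolutions at $t+L$.

\medskip\noindent\emph{An upper bound on $\phi$.}
We extract a Bernoulli part from each summand, as in~\cite{DM}. Condition on all the unordered pairs $\{Y_j,Y_j'\}$, and on $Y_j$ for each $j$ with $D_j\notin L$. This determines whether $\cE$ occurs. The other $Y_j$ remain independent and uniform on their pairs. Hence
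\[
 |\phi(\xi)|\le\E\Big[\prod_{j:\,D_j\in L}|\cos(\pi\xi\cdot D_j)|\;\Big|\;\cE\Big].
\]
Since $|\cos\pi x|\le1-2\|x\|^2$, the product is at most $\prod_jw_j$, where
\[
 w_j=1-\tfrac14\one_{D_j\in L}\min\{\|\xi\cdot D_j\|^2,1/q\}.
\]
These weights lie in $[1-1/(4q),1]$, so~\eqref{eq:decouple} applies and gives
\begin{equation}\label{eq:upper}
 |\phi(\xi)|\le\tfrac32e^{-\tilde H(\xi)/4},\qquad\text{where}\quad
 \tilde H(\xi)=\sum_{a\in\cA\cap L}\lambda(a)\min\{\|a\cdot\xi\|^2,1/q\}.
\end{equation}
We have $\tilde H\ge H/q$ everywhere. For $\xi\in\cB$, the bound $\|a\cdot\xi\|\le\rho|\xi|_\Sigma$ and Lemma~\ref{lem:lattice}(a) also give
\begin{equation}\label{eq:inner}
 \tilde H(\xi)\ge H(\xi)\min\Big\{1,\frac1{q\rho^2|\xi|_\Sigma^2}\Big\}\ge\min\Big\{|\xi|_\Sigma^2,\frac1{q\rho^2}\Big\}.
\end{equation}

\medskip\noindent\emph{Large frequencies.}
Let $\cB_0=\{\xi:|\xi|_\Sigma<1/(2\rho\sqrt q)\}\subseteq\cB$. On $\cB\setminus\cB_0$, inequality~\eqref{eq:inner} gives $\tilde H\ge1/(4q\rho^2)\ge q/(4\eps^2)$. On $\T\setminus\cB$, Lemma~\ref{lem:lattice}(b) gives $\tilde H\ge q/(576\,d\eps^2)$. So
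\[
 |\phi(\xi)|\le\tfrac32\exp\Big(-\frac{cq}{d\eps^2}-\frac{H(\xi)}{8q}\Big)\qquad\text{for }\xi\in\T\setminus\cB_0 .
\]
By parts (a) and (c) of Lemma~\ref{lem:lattice}, and since $\eps\le1$,
\[
 \sqrt{\det\Sigma}\int_\T e^{-H/(8q)}
 \le(8\pi q)^{d/2}+\int_0^\infty\frac{96\,\eps\sqrt{8dqs}}q\,(288qs)^{d/2}e^{-s}\,ds\le(Cdq)^{d/2}.
\]
After enlarging $C$, the contribution of $\T\setminus\cB_0$ to~\eqref{eq:goal} is therefore at most $(Cdq)^{d/2}\exp(-cq/(d\eps^2))$. We have $q/(d\eps^2)\ge qd^2/c_0$. So if $c_0$ is small enough, this is at most $\exp(-c/(2d\eps^2))=O(d\eps^2)$.

\medskip\noindent\emph{Intermediate frequencies.}
On $\cB_0$ we substitute $u=2\pi\Sigma^{1/2}\xi$, so that $\sqrt{\det(2\pi\Sigma)}\,d\xi=(2\pi)^{-d/2}\,du$. Put $T=\eps^{-1/3}$. The ball $|u|\le T$ lies in $\cB_0$, because $\rho\sqrt q\le\eps\le1$. By~\eqref{eq:upper} and~\eqref{eq:inner}, $|\phi|\le\frac32e^{-|u|^2/160}$ on $\cB_0$. So the part of $\cB_0$ with $|u|>T$ contributes at most $\frac32\cdot160^{d/2}e^{-T^2/320}$. As $T^2\ge d\,c_0^{-1/3}$, for small $c_0$ this is $O(e^{-T^2/640})=O(T^{-6})=O(\eps^2)$.

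\medskip\noindent\emph{Small frequencies.}
Let $0<|u|\le T$. Put $Z_j=\Sigma^{-1/2}(Y_j-\E Y_j)$ and $Z=\sum_jZ_j$, so that $\phi=\E[e^{iu\cdot Z}\mid\cE]$. Since $Y_j-\E Y_j$ lies in the convex hull of $\cA\cup\{0\}$, we have $|Z_j|\le\rho$. Consider
\[
 R(z)=\frac{\E[e^{zu\cdot Z}\mid\cE]}{\E e^{zu\cdot Z}}\qquad\text{for complex }|z|\le r:=\frac1{10\eps|u|}.
\]
On this disc $|zu\cdot Z_j|\le1/(10q)$, so the weights $w_j=e^{zu\cdot Z_j}$ have nonzero means and satisfy $|w_j/\E w_j-1|\le1/(3q)$. Thus $R$ is analytic there, and $|R|\le3/2$ by~\eqref{eq:decouple}. For small $c_0$ we have $r\ge\eps^{-2/3}/10\ge2$, and Cauchy's estimates give
\begin{equation}\label{eq:ratio}
 R(i)=1+i\kappa_1(u)+O(\eps^2|u|^2),\qquad\text{where}\quad\kappa_1(u)=R'(0)=u\cdot\E[Z\mid\cE]=O(\eps|u|).
\end{equation}
The denominator of $R(i)$ has the usual expansion. We have $|u\cdot Z_j|\le\rho|u|\le\eps^{2/3}$ and $\sum_j\E(u\cdot Z_j)^2=|u|^2$, so
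\[
 \sum_j\log\E e^{iu\cdot Z_j}=-\tfrac12|u|^2+i\kappa_3(u)+O(\rho^2|u|^4),\qquad
 \kappa_3(u)=-\tfrac16\sum_j\E(u\cdot Z_j)^3 .
\]
Here $|\kappa_3(u)|\le\eps|u|^3\le1$ and $\rho^2|u|^4\le\eps^2|u|^4\le1$. Exponentiating and multiplying by~\eqref{eq:ratio} gives
\[
 \phi=e^{-|u|^2/2}\Big(1+i\kappa_1(u)+i\kappa_3(u)+O\big(\eps^2(1+|u|^6)\big)\Big).
\]
The functions $\kappa_1$ and $\kappa_3$ are odd, so they contribute nothing to the integral over $|u|\le T$. A standard Gaussian vector $g$ in $\R^d$ has $\E|g|^6\le15d^3$, and hence $\Pr[|g|>T]\le15d^3\eps^2$. So this ball contributes $1+O(d^3\eps^2)$ to~\eqref{eq:goal}, which completes the proof.
\end{proof}

To use Theorem~\ref{thm:tail}, one finds $\theta$, chooses $L$ by the rule~\eqref{eq:rule}, and computes one probability in $\Z^d/L$. We end with two applications and a matching lower bound.

\begin{example}\label{ex:023}
Let the $X_j$ be uniform on $\{0,2,3\}$, and let $t\to\infty$ with $t=o(k)$. Then $y=e^\theta\sim\sqrt{t/(2k)}$ and $\sigma_Y^2\sim2t$. We have $N(2\Z)=o(t)$ and $N(3\Z)\sim t$, so the rule~\eqref{eq:rule} gives $L=2\Z$. Hence the saddlepoint estimate has relative error $O(1/t)$ once it is multiplied by
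\[
 2\Pr[Y\in t+2\Z]=1+(-1)^t\Big(\frac{1+y^2-y^3}{1+y^2+y^3}\Big)^k .
\]
For odd $t=o(k^{1/3})$ this factor is asymptotic to $\sqrt{t^3/(2k)}$, which tends to zero.
\end{example}

\begin{example}
Let $A$ be a $d\times k$ integer matrix with columns $a_j$, and let $t$ be an integer point in the interior of $A[0,1]^k$. Take $X_j$ to be $a_j$ times a fair bit. The tilted bits have means $p_j$ with $Ap=t$, and $\Sigma=\sum_jp_j(1-p_j)a_ja_j^T$. Here $\Delta$ is the largest absolute value of a $d\times d$ minor of $A$. If $d^3\eps^2\le c_0$, then
\[
 |\{b\in\{0,1\}^k:Ab=t\}|=\frac{\prod_jp_j^{-p_j}(1-p_j)^{-(1-p_j)}}{\sqrt{\det(2\pi\Sigma)}}\cdot q\Pr[Y\in t+L]\cdot\big(1+O(d^3\eps^2)\big).
\]
The first factor is the maximum entropy formula of~\cite{BH}. In particular, let $d=1$, let $a_1,\dots,a_k\in\{1,\dots,M\}$ be arbitrary, and let $t\le\frac12\sum_ja_j$. Then $p_j\le1/2$, so $\sigma_Y^2\ge t/2$. The formula therefore counts the subsets with sum $t$ with relative error $O(M^4/t)$ as soon as $t\ge CM^4$.
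\end{example}

\begin{example}\label{ex:sharp2}
Fix $M\ge2$ and $n\ge2M$. Let $X=MB+(M-1)B'$, where $B\sim\Bin(2n,1/2)$ and $B'\sim\Bin(M-1,\eta)$ are independent, viewed as a sum of two-valued variables. Let $t=Mn+(M-1)^2$ and $s=(M-1)^2/M$, and let $\eta\to0$. After tilting, the success probability of $B'$ tends to $0$, and that of $B$ tends to $\frac12+\frac s{2n}$. So $\sigma_Y^2\to\frac12nM^2(1-s^2/n^2)$, and $\eps^2$ has order $M^2/n$.

The event $X\in t+M\Z$ is exactly the event $B'=M-1$. For $q=M$, the ratio of $\Pr[X=t]$ to the main term of~\eqref{eq:tail} therefore tends to
\[
 \sqrt{\pi n}\binom{2n}n4^{-n}\Big(1-\frac{s^2}{n^2}\Big)^{n+1/2}\le e^{-s^2/n}\le e^{-c\eps^2}.
\]
For $q<M$, the class of $t$ modulo $q$ can be reached with $B'\le\gcd(q,M)-1<M-1$, so the ratio tends to $0$. Thus, when $\eps$ is small, no modulus $q\le\Delta$ gives a relative error of smaller order than $\eps^2=M^4/\sigma_Y^2$. When $\eps$ is large, every such modulus gives an estimate that is wrong by a large factor.
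\end{example}

\end{document}
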